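# Capacity versus Feedback Capacity of Compound Channels without Intersymbol Interference: The Exponent Is 4|S|/3 + O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a compound finite-state channel with $d$ states whose transitions do not depend on the input. We ask for the smallest $\gamma$ such that the capacity without feedback is at least a constant, depending only on the alphabets, times the $\gamma$-th power of the feedback capacity. We show that $\gamma=4d/3+O(1)$. The bound holds for arbitrary families of such channels and needs no ergodicity. The matching examples are single ergodic channels with $O(d)$ inputs and four outputs, in which the output depends on the state transition. If the encoder without feedback must use i.i.d. inputs, the exponent is $2d+O(1)$ instead. When the input may influence the state, the two capacities still vanish together, but no bound of this form holds for $d\ge3$.

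## I. Introduction

A code for a compound channel must work on every member of a known family of channels. Blackwell, Breiman and Thomasian [1] and Wolfowitz [2] found the capacity of memoryless families. For families of finite-state channels (FSCs), Lapidoth and Telatar [3] found the capacity $C_{NFB}$ without feedback, and Shrader and Permuter [4] found the feedback capacity $C_{FB}$.

Both formulas are limits, and they are hard to compare. Feedback is known to be useless in special cases, including additive noise [5], [6] and certain nearly memoryless channels [7]. For stationary and uniformly ergodic Markovian families, it is proved in [4, Sec. VI] that
$$C_{NFB}=0\iff C_{FB}=0 .$$
Permuter and Weissman [8] proved a multiple-access version. Shrader and Permuter point out that on Gaussian channels this equivalence follows from a stronger fact, $C_{FB}\le2C_{NFB}$ (see [9]). This raises the question of the best inequality behind their theorem.

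In this paper we answer that question for channels without intersymbol interference (ISI), up to an additive constant in the exponent. With $d$ states, the best inequality has the form
$$C_{NFB}\ \ge\ \kappa\,C_{FB}^{\,4d/3+O(1)} .$$
The first steps of our argument already give the exponent $2d+O(1)$, which is optimal for i.i.d. inputs. The main work is to identify the coefficient $4/3$.

Our example explains this coefficient. A hidden bit moves through a chain of levels, crossing each link at rate $\varepsilon$. A level can be guarded by a key that the encoder learns only through feedback. Without feedback, each link next to a guarded level costs a factor $\varepsilon^2$. A guarded level uses two dimensions of the state space and an unguarded level uses one. If the two kinds alternate, every three dimensions cost $\varepsilon^4$. Achievability shows that no arrangement is essentially worse.

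The closest earlier result in spirit that we know is due to Azarmehr, Behnezhad, Ghafari and Sudan [10]. They use a path of states to separate adaptive from non-adaptive identification in Markov chains that can be rewound, with an exponent linear in the number of states. Their model and performance measure differ from ours. We compare two norms in a common basis, as Bochi [11] does for the joint spectral radius. We also use Sibson's information radius [12], the first-passage argument of Hoffmann-Jørgensen [13], and a variant of the classical Riesz product.

Section II states the main result. Section III proves the converse and Section IV proves achievability. Section V treats i.i.d. inputs. Section VI returns to the Markovian channels of [4] and considers channels with ISI.

Throughout, logarithms are natural, $x^n=(x_1,\dots,x_n)$, and $\operatorname{sgn}0=1$. For nonnegative vectors $\mu,\nu$, put $e=(\sqrt\mu-\sqrt\nu)^2$ and $\mathsf H(\mu,\nu)=\sum e$. Then $\sqrt{\mathsf H}$ is a metric, $\mathsf H(\mu,\nu)\le D(\mu\|\nu)$ for probability vectors, and pointwise
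$$|\mu-\nu|\le2\sqrt{e\nu}+e,\qquad \mu\le2\nu+2e. \tag{1}$$

## II. Problem statement and main result

A compound FSC is a family $P(y,s'|x,s,\theta)$, $\theta\in\Theta$, on finite alphabets $\mathcal X,\mathcal Y,\mathcal S$. It has *no ISI* if $\sum_yP(y,s'|x,s,\theta)$ does not depend on $x$. We write $\overline\Theta$ for the closure of the family. By [3] and [4, Theorem 1],
$$C_{NFB}=\lim_{n}\frac1n\max_{Q_{X^n}}\inf_{s_0,\theta}I(X^n;Y^n|s_0,\theta),\qquad C_{FB}=\lim_{n}\frac1n\max_{Q_{X^n\|Y^{n-1}}}\inf_{s_0,\theta}I(X^n\to Y^n|s_0,\theta). \tag{2}$$
By continuity, $\Theta$ may be replaced by $\overline\Theta$ in (2).

A *code-tree* of depth $n$ chooses each $x_t$ as a function of $y^{t-1}$. Its *branches* are the resulting $|\mathcal Y|^n$ words $w=(x^n,y^n)$. The directed information in (2) equals $I(A;Y^n|s_0,\theta)$, where $A$ is a random code-tree.

For a fixed channel, put $M_{xy}(s,s')=P(y,s'|x,s)$ and $M_w=M_{x_1y_1}\cdots M_{x_ny_n}$. If the initial state has law $\pi$, the branch $w$ has probability $\pi M_w\mathbf 1$. We write $I_\pi$ for mutual information under this initial law, with the state unobserved.

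**Definition 1.** Let $\gamma(d)$ be the infimum of all $\gamma>0$ with the following property. For all finite $\mathcal X,\mathcal Y$ there is $\kappa>0$ such that $C_{NFB}\ge\kappa C_{FB}^\gamma$ for every family without ISI that has at most $d$ states.

**Theorem 1.** *We have $\gamma(d)=4d/3+O(1)$. More precisely:*

*(a) Every family without ISI that has at most $d$ states satisfies*
$$C_{NFB}\ge\kappa\,C_{FB}^{\,4d/3+9},$$
*where $\kappa>0$ depends only on $d$ and $|\mathcal X|$.*

*(b) For every sufficiently large $d$ and every $0<\varepsilon\le1/12$, there is an ergodic channel without ISI, with at most $d$ states, at most $2d$ inputs and four outputs, such that*
$$C_{FB}\ge\kappa'\varepsilon,\qquad C_{NFB}\le\kappa''\varepsilon^{\,4d/3-29}.$$
*The alphabets and the positive constants $\kappa',\kappa''$ depend only on $d$.*

## III. The converse

### A. The channel

Let $N$ be the largest multiple of $4$ with $3N\le d$. There is a Hadamard matrix of order $2(p+1)$ for every odd prime $p$ [14], and every large odd integer is a sum of three odd primes [15]. Applying this to $N/2-3$ gives $N=h_1+h_2+h_3$, where each $h_i$, and hence each $2h_i$, is the order of a Hadamard matrix.

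Divide $3N$ states into three small classes of sizes $h_i$ and three large classes of sizes $2h_i$. On each class take a Hadamard matrix whose first row is constant. Extend each of its other rows by zero to a function on all states. If $S$ is uniform on a class and $f,f'$ are such functions, then
$$Ef(S)=0,\qquad Ef(S)f'(S)=1\{f=f'\text{ and }f\text{ belongs to that class}\}. \tag{3}$$

There are $m=2(N-3)$ *levels*. Each even level $i$ receives one row $f_{i,0}=f_{i,1}$ of a small class. Each odd level receives two rows $f_{i,0},f_{i,1}$ of a single large class. No row is used twice. Consecutive levels therefore lie in different classes.

At each step the class changes to each other class with probability $\varepsilon$, and the new state is uniform on the new class. The output is a key $k\in\{0,1\}$ and a sign $z\in\{\pm1\}$, with
$$P(k,z|x,s,s')=\tfrac14\bigl(1+z\,\varphi_{x,k}(s,s')\bigr).$$
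The $2m+1$ inputs are listed below.

| input $x$ | $\varphi_{x,k}(s,s')$ |
|---|---|
| write $\sigma\in\{\pm1\}$ | $\sigma f_{1,k}(s')$ |
| move, with index $1\le i<m$ and guess $\hat k\in\{0,1\}$ | $f_{i,\hat k}(s)f_{i,k}(s')+f_{i,\hat k}(s)f_{i+1,k}(s')+f_{i+1,\hat k}(s)f_{i+1,k}(s')$ |
| read | $f_{m,0}(s)$ |

The three terms of a move have disjoint supports, so $|\varphi|\le1$. The keys are i.i.d. uniform and independent of the states. Since $2m-2\ge4d/3-29$, Theorem 1(b) follows from the next lemma.

### B. The two capacities

**Lemma 2.** *This channel has $C_{FB}\ge\kappa'\varepsilon$ and $C_{NFB}\le\kappa''\varepsilon^{2m-2}$.*

*Proof.* A *run* is a time interval $R=[t_0,t_m]$ on which the input is a write, then moves, then a read. A *schedule* for $R$ is a sequence $t_0<t_1<\dots<t_m$ such that, for $1\le i\le m$:

1. the moves strictly between $t_{i-1}$ and $t_i$ have index $i-1$ or $i$, and the move at $t_i$ has index $i$ if $i<m$;
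2. if $i$ is odd, then $\hat k_t=k_{t-1}$ for $t_{i-1}<t\le t_i$.

The classes *follow* the schedule if $S_t$ is in the class of level $i$ whenever $t_{i-1}\le t<t_i$. They follow at most one schedule. Let $\mu_R$ be the written sign if they follow one, and $0$ otherwise.

Start from the stationary law, and fix the inputs, the keys and the classes. Expand $E\prod_t(1+z_t\varphi_t)$, where $\varphi_t=\varphi_{x_t,k_t}(S_{t-1},S_t)$ and the states are independent and uniform on their classes. By (3), a term can be nonzero only if each write or move in it is immediately followed in it by a move or read. Likewise, each move or read must be immediately preceded by a write or move. The term is thus indexed by a union of runs. Different runs involve different states, and (3) gives $E\prod_{t\in R}\varphi_t=\mu_R$. Hence the signs have conditional law
$$2^{-n}\prod_R\Bigl(1+\mu_R\prod_{t\in R}z_t\Bigr). \tag{4}$$

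*With feedback*, use consecutive runs with i.i.d. uniform written signs. In each run, send $l=\lceil1/\varepsilon\rceil$ moves of each index, in increasing order of index, with $\hat k_t=k_{t-1}$. The classes follow a schedule if the run starts in the class of level $1$ and exactly one jump, the correct one, occurs during each group of moves. From any initial state, the probability of this event tends to a limit of at least
$$q=\tfrac16\bigl(l\varepsilon(1-5\varepsilon)^l\bigr)^{m-1}.$$
This is bounded below by a positive function of $m$. By (4), the product of the output signs in a run is a copy of the written sign with asymptotic bias at least $q$. Each run therefore conveys at least $q^2/2-o(1)$ nats, and $C_{FB}\ge\kappa'\varepsilon$.

*Without feedback*, fix $x^n$ and $k^n$. Write $l_i=t_i-t_{i-1}$ and
$$q_R=\varepsilon^{m-1}\sum_{\text{schedules}}\ \prod_{i<m}(1-\varepsilon)^{l_i-1}.$$
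The Markov property gives $|E\prod_{R\in\mathcal A}\mu_R|\le\prod_{R\in\mathcal A}q_R$ for every set $\mathcal A$ of runs. By Jensen's inequality and Parseval's identity, the divergence of $z^n$ from uniform is at most $\ln\prod_R(1+q_R^2)$. Thus
$$I_\pi(X^n;Y^n)\le E\sum_Rq_R^2. \tag{5}$$

For odd $i$, condition 1 forces $(t_{i-1},t_i]$ to contain the first move of index $i$ in the run. Given the lengths $l_i$ for odd $i$, at most $\prod_{i\text{ odd}}l_i$ sequences therefore satisfy condition 1. For fixed $x^n$, each of them satisfies condition 2 with probability $\prod_{i\text{ odd}}2^{-l_i}$. Minkowski's inequality gives
$$(Eq_R^2)^{1/2}\le\varepsilon^{m-1}\Bigl(\sum_{l\ge1}l\,2^{-l/2}\Bigr)^{m/2}.$$
There are at most $n$ runs, and $\min_{s_0}I(X^n;Y^n|s_0)\le I_\pi(X^n;Y^n)+\ln d$. The bound on $C_{NFB}$ follows. ∎

## IV. Achievability

The proof has three steps. We first reduce Theorem 1(a) to a statement about one block. We then construct a universal input and a basis adapted to the signals that it can produce. Finally, we bound the gaps between the signal sizes in successive coordinates.

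### A. Reduction to one block

**Proposition 1.** *Fix $d$ and $\mathcal X$ with $|\mathcal X|\ge2$. For all large $T$ and all $n\ge T\ln^2T$, there is a distribution of $X^n$ with the following property. Take any FSC with at most $d$ states and any initial law $\pi$. Suppose that the output law of some code-tree of depth $T$ is at $\ell_1$-distance at least $1/(2T\ln|\mathcal X|)$ from the output law of i.i.d. uniform inputs. Then*
$$I_\pi(X^n;Y^n)>T^{-4d/3-15/2}.$$

**Lemma 3.** *Consider a family without ISI that has at most $d$ states and $C_{FB}>0$. Let $\mathcal P$ be the set of pairs $(\theta,\pi)$ with $\theta\in\overline\Theta$ and $\pi$ stationary for $\theta$.*

*(a) If $T\ge2d(1+\ln d)/C_{FB}$, every pair in $\mathcal P$ satisfies the hypothesis of Proposition 1.*

*(b) If $n\equiv1\pmod{d!}$, then $nC_{NFB}\ge\min_{\mathcal P}I_\pi(X^n;Y^n|\theta)$ for every distribution of $X^n$.*

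*Proof.* (a) Let $J_s=\max I(A;Y^T|S_0=s)$, the maximum being over random code-trees. Start from $\pi$, cut a long transmission into blocks of length $T$, and reveal the state to the receiver at each boundary. These states have law $\pi$ whatever the encoder does. The chain rule and (2) give $TC_{FB}\le\sum_s\pi_sJ_s+\ln d$. Therefore
$$\max I_\pi(A;Y^T)\ge\max_s\pi_sJ_s-\ln d\ge2.$$
Let $P_u$ be the output law of uniform inputs. Some tree then has an output law $P$ with $D(P\|P_u)\ge2$. Since $P\le|\mathcal X|^TP_u$,
$$2\le\ln2+P\{P>2P_u\}\,T\ln|\mathcal X|\le\ln2+2\|P-P_u\|_1\,T\ln|\mathcal X|.$$

(b) Send $N$ independent copies of $X^n$. By independence and convexity, the mutual information from any $(s_0,\theta)$ is at least $NI_{\bar\pi}(X^n;Y^n|\theta)$. Here $\bar\pi$ is the average law of the state at the start of a block. If $P_\theta$ is the transition matrix, then $\|\bar\pi P_\theta^n-\bar\pi\|_1\le2/N$. By compactness, $nC_{NFB}\ge I_\pi(X^n;Y^n|\theta)$ for some $\theta\in\overline\Theta$ and some $\pi=\pi P_\theta^n$. The unimodular eigenvalues of $P_\theta$ are roots of unity of order at most $d$, so $\pi=\pi P_\theta$. ∎

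*Proof of Theorem 1(a).* Assume $C_{FB}>0$. Choose $T$ as in Lemma 3(a) and large enough for Proposition 1. Since $C_{FB}\le\ln|\mathcal X|$, we can take $T=O(1/C_{FB})$. Let $n$ be the least integer above $T\ln^2T$ with $n\equiv1\pmod{d!}$. Then $C_{NFB}\ge T^{-4d/3-15/2}/n\ge T^{-4d/3-9}$ for large $T$. ∎

It remains to prove Proposition 1. Put
$$\delta=T^{-2d/3-15/4},\qquad B=T^{3/2},\qquad\tau=\frac1{10d}.$$
The symbol $\Lambda$ denotes a power of $\ln T$ whose exponent depends only on $d$ and $|\mathcal X|$. It may change from line to line, and $u\lesssim v$ means $u\le\Lambda v$. All estimates, including $O(\cdot)$ and $o(\cdot)$ as $T\to\infty$, are uniform in the channel.

### B. A universal input

Let $\mathcal D=\{0,1,2,4,\dots\}\cap[0,T^2]$. Let $\mathcal Q$ be the set of distributions on $\mathcal X$ that are proportional to a vector in $\mathcal D^{\mathcal X}$. A *segment* is an i.i.d. word with letter distribution in $\mathcal Q$. Its length is either $l$ or uniform on $\{0,\dots,l-1\}$, where $l\le T$ is a power of two. In particular, the empty word is a segment. A *probe* is a concatenation of three independent segments. There are at most $\Lambda$ kinds of probe.

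Let $k_0=\lceil\log_2\delta^{-2}\rceil$. The input $X^n$ is
$$V\,\chi\,U_1U_2\cdots U_{k_0},$$
padded with uniform letters. Here $V$ consists of uniform letters and has length uniform on $\{0,\dots,T-1\}$, $\chi$ is a uniform letter, and each $U_k$ is a probe of a uniformly chosen kind. All parts are independent. Let $X'^n$ be the same word with $\chi$ replaced by an independent copy $\chi'$.

We assume the hypothesis of Proposition 1 together with $I_\pi(X^n;Y^n)\le\delta^2$, and derive a contradiction.

**Definition 2.** Let $U$ be a random input word generated from randomness $\omega$. A *weight* is a real function $\xi(\omega,y)$, $y\in\mathcal Y^{|U|}$, such that
$$E\,\xi(\omega,y^{|U|})^2\le1\quad\text{for every infinite sequence }y_1y_2\cdots.$$
For a function $f$ on words, put $\langle f,\xi\rangle=E\sum_y\xi(\omega,y)f(U,y)$.

Weights describe a receiver that emphasizes, in hindsight, the inputs that suited the output. The product of weights for independent words is a weight for their concatenation.

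Define the signals
$$\Delta_k=\pi M_{(V\chi U_1\cdots U_k,\,y)}-\pi M_{(V\chi'U_1\cdots U_k,\,y)}.$$
Let $\mathcal R$ be the convex hull of the vectors $2^{-k}\langle\Delta_k,\xi\rangle$, where $0\le k\le k_0$ and $\xi$ is a weight with $|\xi|\le1/\delta$. The weight may depend on $\chi'$. The set $\mathcal R$ is compact and symmetric, and its elements have $\ell_1$-norm at most $2/\delta$.

**Lemma 4.** *Let $v\in\mathcal R$. Then $|v\mathbf 1|\le6\delta$. If $\xi'$ is a weight for a probe and $|\xi'|\le B$, then $v\langle M,\xi'\rangle$ is within $\ell_1$-distance $\Lambda B\delta$ of $\Lambda\mathcal R$.*

*Proof.* It suffices to treat $v=2^{-k}\langle\Delta_k,\xi\rangle$. Let $P$ be the output law given $X^n$, and let $\bar P=EP$. Then $E\,\mathsf H(P,\bar P)\le\delta^2$ and $E\sum\xi^2\bar P\le1$. By (1) and Cauchy–Schwarz,
$$E\sum|\xi|\,|P-\bar P|\le3\delta.$$
The same holds for $X'^n$, which proves the first claim.

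Extend $\xi'$ by zero to a weight for $U_{k+1}$. This divides $\langle M,\xi'\rangle$ by the number of kinds of probe. For $k<k_0$, the part of $\xi\xi'$ where $|\xi\xi'|\le1/\delta$ contributes an element of $2\mathcal R$. By (1), the remaining part has $\ell_1$-norm at most
$$2E\sum|\xi\xi'|\,1\{|\xi\xi'|>1/\delta\}\,P\le4\delta+4B\delta.$$
For $k=k_0$, the whole vector has norm at most $2^{-k_0}\cdot2B/\delta\le2B\delta$. ∎

Next we measure how visible a signal is with feedback. Let $\|v\|_{(t)}$ be the maximum of $\sum_w|vM_w\mathbf 1|$ over trees of depth $t$, where the sum is over branches. This is nondecreasing in $t$, and $\sum_y\|vM_{xy}\|_{(t)}\le\|v\|_{(t+1)}$. Put
$$\|v\|=\frac1T\sum_{t\ge0}(1-1/T)^t\,\|v\|_{(t)}.$$
Then $|v\mathbf 1|\le\|v\|\le\|v\|_1$ and $\|v\|_{(T)}\le4\|v\|$.

The null space of this seminorm is invariant under every $M_{xy}$. We pass to the quotient, whose dimension is $d'\le d$. John's theorem [16] says that a symmetric convex body in dimension at most $d$ lies between an ellipsoid and its dilate by $\sqrt d$. Apply it to the unit ball, and to $\mathcal R$ within its span, and take principal axes. We obtain a basis $e_1,\dots,e_{d'}$ and numbers $r_1\ge\dots\ge r_{d'}\ge0$ such that:

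- $\|\cdot\|$ is within a factor $\sqrt d$ of the Euclidean norm of the coordinates;
- $r_ke_k\in\mathcal R$, and $|v_k|\le\sqrt d\,r_k$ for all $v\in\mathcal R$.

Now change uniform inputs into the given code-tree one time step at a time. By the triangle inequality and convexity,
$$\frac1{2T\ln|\mathcal X|}\le4T|\mathcal X|\;E\sum_y\|\Delta_0\|.$$
The sign of a coordinate of $\Delta_0$ is a weight, so the expectation is $O(r_1)$. Hence
$$r_1\gtrsim T^{-2}. \tag{6}$$

From now on, $M_{xy}$ denotes the matrix of $(1-1/T)M_{xy}$ in the new basis. Thus
$$\sum_y\|vM_{xy}\|\le\|v\|\quad\text{for every }x. \tag{7}$$
Put $\rho_k=\max(r_k,B\delta)$. For every probe and every weight $\xi$,
$$|\langle M,\xi\rangle(k,l)|\lesssim\rho_l/\rho_k\qquad\text{if }|\xi|\le1,\text{ or if }|\xi|\le B\text{ and }\rho_k>B\delta. \tag{8}$$
When $\rho_k>B\delta$, this is Lemma 4 applied to $r_ke_k$, with the discount absorbed in the weight. Otherwise $\rho_l/\rho_k\ge1$, and (7) suffices.

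By (6), $e_1$ has a representative of $\ell_1$-norm $T^{O(1)}$. The terms with $t>T\ln^2T$ therefore contribute $o(1)$ to $\|e_1\|$. Consequently, some tree of depth at most $T\ln^2T$ satisfies
$$\sum_w|e_1M_w\mathbf 1|\gtrsim1. \tag{9}$$
By (7) and (9), $|e_k\mathbf 1|\gtrsim1$ for some $k$. Lemma 4 then gives $r_{d'}\le r_k\lesssim\delta$, so $\rho_{d'}=B\delta$. In terms of the *gaps* $g_j=\rho_j/\rho_{j+1}$, we have shown that
$$\prod_{j<d'}g_j\gtrsim\frac{T^{-2}}{B\delta}=T^{2d/3+1/4}. \tag{10}$$

### C. Bounding the gaps

For a function $f$ on words, let $[f]_t$ be the maximum of $\sum_w|f(w)|$ over trees of depth at most $t$. The *leak* across gap $j$ in $K$ steps is
$$\ell_j(K)=\max_{k\le j<l}\,[M(k,l)]_K.$$

**Lemma 5.** *If $g_j>1$ and $1\le K\le T$, then $\ell_j(K)\gtrsim K/T$.*

*Proof.* Let $V_j$ be the span of $e_1,\dots,e_j$, and use the tree in (9). At a node $w$, write $e_1M_w=v+v'$, where $v$ is a nearest point of $V_j$. During the next $K$ steps, the total norm of the descendants of $v'$ does not increase. The descendants of $v$ acquire total distance $O(\ell_j(K)\|e_1M_w\|)$ from $V_j$.

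Summing over blocks of $K$ steps shows that the total distance from $V_j$ at the leaves is at most $\Lambda\ell_j(K)T/K$. On the other hand, $|e_k\mathbf 1|\le6\delta/r_k\le6/B$ for $k\le j$. So (9) gives $1\lesssim\ell_j(K)T/K+1/B$. ∎

By (8), $\ell_j(1)\lesssim1/g_j$. Hence
$$g_j\lesssim T\quad\text{for every }j. \tag{11}$$
The next lemma improves this bound when both neighboring gaps are large. It is proved in Appendices A and B.

**Lemma 6.** *Let $2\le j\le d'-2$, and suppose that $G=\min(g_{j-1},g_j,g_{j+1},T^{2/3})$ is at least $T^{2\tau}$. If $K$ is the largest power of two not exceeding $GT^{-\tau}$, then*
$$\ell_j(K)\lesssim T^\tau\sqrt K/g_j.$$

*Proof of Proposition 1.* Write $g_j=T^{u_j}$. Lemmas 5 and 6, together with (11) when $G<T^{2\tau}$, give
$$u_j+\tfrac12\min\bigl(u_{j-1},u_j,u_{j+1},\tfrac23\bigr)\le1+2\tau\qquad(2\le j\le d'-2).$$
Suppose that such a $u_j$ exceeds $\frac23+2\tau$ by an amount $x>0$. Then one of its neighbors is at most $\frac23-2x$. Each index is a neighbor of at most two others, so these deficits pay for all the excesses. The two end gaps satisfy $u_j\le1+2\tau$ by (11). Therefore
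$$\sum_ju_j\le\tfrac23(d'-1)+\tfrac23+2\tau d\le\tfrac{2d}3+\tfrac15.$$
This contradicts (10) for large $T$. ∎

## V. Memoryless inputs

The input of Section IV changes its letter distribution over time. This is necessary. Define
$$C_{iid}=\sup_Q\ \liminf_n\frac1n\inf_{s_0,\theta}I(X^n;Y^n|s_0,\theta),$$
where $X^n$ is i.i.d. with letter distribution $Q$.

**Theorem 7.** *Every family without ISI that has at most $d$ states satisfies $C_{iid}\ge\kappa C_{FB}^{2d+8}$, with $\kappa=\kappa(d,|\mathcal X|)>0$. For each large $d$, there are such channels on fixed alphabets with $C_{FB}\ge\kappa'\varepsilon$ and $C_{iid}\le\kappa''\varepsilon^{2d-32}$, for all $0<\varepsilon\le1/12$.*

*Proof.* In Section IV, let each $U_k$ be one uniform letter and take $\delta=T^{-d-3}$. The input is then i.i.d. uniform. Bound (8) still holds for single letters, so (11) holds and $\prod g_j\lesssim T^{d-1}$. However, (10) becomes $\prod g_j\gtrsim T^{d-1/2}$. Hence $I_\pi(X^n;Y^n)>\delta^2$, and the proof of Lemma 3(b) gives the first claim.

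For the second claim, let $N$ be the largest multiple of $4$ with $2N\le d$. Repeat Section III with two classes of each size $h_i$ and one row for every level. Use one set of three classes for the odd levels and the other for the even levels. Then $m=2(N-3)\ge d-13$, and the feedback scheme and (5) are unchanged.

Under any $Q$, some letter has probability at least $1/|\mathcal X|$. Condition 1 allows this letter strictly between $t_{i-1}$ and $t_i$ for at most two values of $i$. For every other $i$, the condition holds with probability at most $(1-1/|\mathcal X|)^{l_i-1}$. Fix $t_0$ and apply Minkowski's inequality to the sum over $l_1,\dots,l_{m-1}$. At most two of the sums contribute a factor $1/\varepsilon$, and the others are bounded. Thus (5) is $O(n\varepsilon^{2m-6})$. ∎

## VI. Markovian channels and channels with ISI

The Markovian channels of [4] have the form $P(s'|s)P(y|x,s)$. They have no ISI, so Theorem 1(a) applies to them without stationarity or uniform ergodicity. The exponent must grow linearly in this narrower class as well.

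**Corollary 8.** *For $d\ge36$, the exponent of Definition 1, restricted to single ergodic Markovian channels, lies between $d/9-6$ and $4d/3+9$.*

*Proof.* Let $m$ be the largest even number with $18m\le d$. In Section III, give each level its own class, of size $4$ for odd levels and $2$ for even levels. Let the class advance cyclically with probability $\varepsilon$. The proof of Lemma 2 still applies, with $1/m$ in place of $1/6$.

There are $3m$ states, each with six possible successors. Taking the transition $(S_{t-1},S_t)$ as the state gives an ergodic Markovian channel with $18m$ states and the same capacity bounds. Finally, $2m-2\ge d/9-6$. ∎

With ISI, the qualitative theorem of [4] survives but the quantitative one does not.

**Proposition 2.** *For every compound FSC, $C_{NFB}=0$ if and only if $C_{FB}=0$. However, there are three-state channels on fixed alphabets with $C_{FB}\ge\ln2$ and $C_{NFB}$ arbitrarily small.*

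*Proof.* With uniform inputs, splitting into independent blocks gives $nC_{NFB}\ge\min I_\pi(X^n;Y^n|\theta)$. The minimum is over $\theta\in\overline\Theta$ and all laws $\pi$. If $C_{NFB}=0$, the sets on which this information vanishes are nonempty, compact and decreasing in $n$. At a common point of these sets, all input words of a given length have the same output law, and hence so do all code-trees. Thus $\min_{s_0}I(X^n\to Y^n|s_0,\theta)\le\ln|\mathcal S|$ for every $n$, and $C_{FB}=0$. The reverse implication is trivial.

For the example, take states $\{0,1,*\}$ and inputs $(\hat s,u)\in\{0,1\}^2$. A use succeeds if $s=\hat s$. It also succeeds with probability $\varepsilon$ if $s=*$. On success, the next state $s'$ is a uniform bit and the output is $(u,s')$. Otherwise the next state is $*$ and the output is an erasure.

With feedback, the encoder makes every use succeed after the first success. Without feedback, the success probabilities satisfy $p_t\le\varepsilon+p_{t-1}/2$. The output entropy rate, and hence $C_{NFB}$, therefore tends to zero with $\varepsilon$. ∎

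## VII. Conclusion

For compound channels without ISI, the fact that $C_{NFB}$ and $C_{FB}$ vanish together can be strengthened to a power law with exponent $4d/3+O(1)$, and no further. We have not determined the additive constant. Our matching example uses $O(d)$ inputs and an output that depends on the state transition. The best coefficient for a bounded input alphabet, and for the Markovian class of Corollary 8, remains open.

## Appendix A. Proof of Lemma 6

Divide the coordinates into four groups: $\{k<j\}$, $\{j\}$, $\{j+1\}$ and $\{k>j+1\}$. Write $M_{xy}=M^-_{xy}+E_{xy}$, where $M^-_{xy}$ is block lower triangular and $E_{xy}$ is strictly block upper triangular. By (8), each entry of the latter satisfies $\sum_y|E_{xy}(k,l)|\lesssim\rho_l/\rho_k\le1/G$. Hence
$$\sum_y\|vM^-_{xy}\|\le(1+\Lambda/G)\|v\|.$$

Put $a_{xy}=M_{xy}(j,j)$, $b_{xy}=M_{xy}(j+1,j+1)$ and $c_{xy}=g_jM_{xy}(j,j+1)$. Extend these to words by
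$$\begin{pmatrix}a(w)&c(w)\\0&b(w)\end{pmatrix}=\prod_t\begin{pmatrix}a_{w_t}&c_{w_t}\\0&b_{w_t}\end{pmatrix},\qquad\text{so that}\quad c(w)=\sum_ta(w_{<t})\,c_{w_t}\,b(w_{>t}). \tag{12}$$
Both $a(w)$ and $b(w)$ are entries of $M^-_w$. Repeating one input letter indefinitely shows that $\sum_y|a_{xy}|$ and $\sum_y|b_{xy}|$ are at most $1+\Lambda/G$.

Divide all the matrices by this factor. This preserves (7) and (8) and changes $\ell_j(K)$ by at most a factor of $2$. Now $[a]_n,[b]_n\le1$, and $[\,\cdot\,]_n=O(1)$ for every entry of $M$ and of $M^-$.

**Lemma 9.** $[c]_K\lesssim T^\tau\sqrt K$.

This lemma is proved in Appendix B. We deduce Lemma 6 from it. Put $\ell=\ell_j(K)+1/g_j$, and let $n\le K$. We use the identities
$$M_w-M^-_w=\sum_tM^-_{w_{<t}}E_{w_t}M_{w_{>t}}=\sum_tM_{w_{<t}}E_{w_t}M^-_{w_{>t}}.$$
They immediately give
$$[M(j,j)-a]_n+[M(j+1,j+1)-b]_n\lesssim n/G. \tag{13}$$
They also give
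$$[M(k,l)]_n\lesssim n\ell/G\qquad\text{for }k\le j<l,\ (k,l)\ne(j,j+1). \tag{14}$$
To see this for $k<j$, use the first identity, in which the factor $E$ starts in the first group. If it ends at $j$, it costs $\Lambda/G$ and is followed by a leak. If it ends beyond $j$, it costs $\Lambda/(Gg_j)$. For $l>j+1$, argue in the same way with the second identity.

Let $\epsilon(w)=M_w(j,j+1)-c(w)/g_j$. This vanishes on words of length at most one. Expand $M_{w'w''}(j,j+1)$ over the intermediate coordinate. By (13) and (14), for $2n\le K$,
$$[\epsilon]_{2n}\le2[\epsilon]_n+\Lambda n\ell/G.$$
Thus $[\epsilon]_K\lesssim K\ell/G$. Together with (14), this gives
$$\ell\le(1+[c]_K)/g_j+\Lambda K\ell/G.$$
Since $K/G\le T^{-\tau}$, the last term is $o(\ell)$, and Lemma 6 follows. ∎

## Appendix B. Proof of Lemma 9

We write $a_x=(a_{xy})_y$, and similarly for the other arrays. Put $\lambda^a_x=1-\|a_x\|_1$ and $\lambda^b_x=1-\|b_x\|_1$. Adding $z(a_{xy}-b_{xy})$ to every $c_{xy}$ adds $z(a(w)-b(w))$ to $c(w)$. It therefore changes $[c]_K$ by at most $2|z|$.

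### Step 1: Estimates for i.i.d. words

Let $N_{xy}(k,l)=M_{xy}(k,l)\rho_k/\rho_l$. Write $N_{xy}=N^+_{xy}+D_{xy}$, where $N^+_{xy}$ is block upper triangular and $D_{xy}$ is strictly block lower triangular. The matrix (12) is a diagonal block of $N_w^+$. By (7), the strictly block lower entries of $N$ satisfy $[\,\cdot\,]_n=O(1/G)$ for all $n$. Also,
$$N_w-N_w^+=\sum_tN^+_{w_{<t}}D_{w_t}N_{w_{>t}}. \tag{15}$$

Fix $Q\in\mathcal Q$. On i.i.d. words of length $n$, define
$$\|f\|_{1,n}=E\sum_y|f|,\qquad\|f\|_{*,n}=\max\{\langle f,\xi\rangle:\xi\text{ a weight},\ |\xi|\le B\}.$$
For matrices, sum these norms over the entries. By duality,
$$\|f\|_{*,n}=\min_{f=f_1+f_2}\Bigl(\sum_y\sqrt{Ef_1^2}+B\|f_2\|_{1,n}\Bigr).$$
Both $\sum_y\sqrt{Ef^2}$ and $\|f\|_{1,n}$ are multiplicative under concatenation, and the first dominates the second. Hence $\|\cdot\|_{*}$ is submultiplicative. Moreover, $\|f\|_{*,1}\le\sum_{x,y}|f_{xy}|$.

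We claim that, for $n\le K$,
$$\|N^+\|_{1,n}\lesssim1,\qquad\|N-N^+\|_{1,n}\lesssim n/G,\qquad\|a\|_{*,n}+\|b\|_{*,n}\lesssim1. \tag{16}$$

Applying (8) to segments of random length gives $\sum_{t\le n}\|N\|_{1,t}\lesssim n+1$. Some $t$ therefore has $\|N\|_{1,t}+\|N\|_{1,n-t}\lesssim1$, and so $\|N\|_{1,n}\lesssim1$. The first two claims now follow from (15) by induction on $n$, because $\Lambda K/G=o(1)$.

For the third claim, let $\mu_t$ and $\mu_t^+$ be the $*$-norms of the first $j+1$ rows of $N$ and $N^+$. Since $g_{j+1}>1$, these rows have $\rho_k>B\delta$. Thus (8) gives $\sum_{t\le n}\mu_t\lesssim n+1$. Only the first $j+1$ columns of $D$ are nonzero. Summing (15) over lengths therefore yields
$$\sum_{t\le n}\mu_t^+\le\Bigl(\sum_{t\le n}\mu_t\Bigr)\Bigl(1+\frac\Lambda G\sum_{t\le n}\mu_t^+\Bigr).$$
Hence $\sum_{t\le n}\mu_t^+\lesssim n+1$. Splitting $n=t+(n-t)$ as above proves the claim for $a$ and $b$.

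### Step 2: Reference distributions

Let $K'\le K$ be the largest power of two for which both $\min_x\lambda_x^a$ and $\min_x\lambda_x^b$ are at most $1/K'$. If $K'<K$, one of $a,b$ loses a constant fraction of its mass in every $K'$ steps. Cutting (12) into blocks of length $K'$ and summing a geometric series gives $[c]_K=O([c]_{K'})$. If $K'\le T^{2\tau}$, the trivial bound $[c]_{K'}\lesssim K'$ finishes the proof.

We may therefore replace $K$ by $K'$ and assume that $K>T^{2\tau}$. There are then letters $x^a,x^b$ with $\lambda^a_{x^a},\lambda^b_{x^b}\le1/K$. Let $\alpha$ and $\beta$ be the probability vectors proportional to $|a_{x^a}|$ and $|b_{x^b}|$. Put $p=2+\tau$ and $q=p/(p-1)$.

We claim that for every $x$ there is a probability vector $\beta_x$ such that
$$\sum_y|b_{xy}|^q\beta_x(y)^{1-q}\le1+\Lambda/K,\qquad\mathsf H(\beta_x,\beta)\lesssim1/K, \tag{17}$$
and that
$$\mathsf H(|b_x|,\beta)\lesssim\lambda_x^b+1/K,\qquad\mathsf H(|a_x|,\alpha)\lesssim\lambda_x^a+1/K. \tag{18}$$

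Let $Q$ give probability $u$ to $x$ and $1-u$ to $x^b$. Put $\bar b_y=(E_Q|b_{Xy}|^q)^{1/q}$ and $\Gamma(u)=\sum_y\bar b_y$. We first show that $\Gamma(u)\le1+\Lambda/K$ on the grid $u=1/(1+2^i)$, $1\le2^i\le K^2$. We may assume $\Gamma\ge1$.

Put $\zeta(x',y)=|b_{x'y}|^q/\bar b_y^q$, with $\zeta=0$ where $\bar b_y=0$. Then $\zeta\le2K^2$ on the support of $Q$. Under the probability law $\nu=Q\zeta\bar b/\Gamma$, let $Z_n$ be a product of $n$ independent copies of $\zeta$. For every event $\mathcal E$,
$$\langle b,Z_n^{1/p}1_{\mathcal E}\rangle=\Gamma^n\nu(\mathcal E).$$
Let $z_1\ge1$ and $z_2=(4z_1K^2)^2$. For each fixed output word, $E_QZ_n\le1$. Therefore
$$Z_n^{1/p}1\{Z_n\le z_1\}\qquad\text{and}\qquad z_1^{1/2-1/p}Z_n^{1/p}1\{z_1<Z_n\le z_2\}$$
are weights bounded by $\sqrt{z_2}$. Take $z_1$ to be a sufficiently large power of $\ln T$. Then $\sqrt{z_2}\le B$, and (16) gives, for $n\le K$,
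$$\Gamma^n\nu(Z_n\le z_1)\lesssim1,\qquad\nu(z_1<Z_n\le z_2)\le1/16.$$

Let $p_n=\nu(Z_n>z_1)$. Since $E_\nu\zeta^{-1}\le1$, a product of copies of $\zeta$ exceeds $1/2$ with probability at least $1/2$. Hence $\nu(\max_{t\le n}Z_t>2z_1)\le2p_n$. The event $Z_{n+1}>z_2$ requires a first passage above $2z_1$, followed by growth by another factor $2z_1$, both by time $n$. Thus
$$p_{n+1}\le1/16+4p_n^2.$$
Starting from $p_0=0$, we get $p_K\le1/8$. So $\Gamma^K\lesssim1$, which is the required bound on the grid.

The function $\Gamma$ is concave, and $1-1/K\le\Gamma(0)\le1$. Every $u\ge K^{-2}$ has a grid point in $[u/2,u]$, so concavity extends the bound to $u$. For smaller $u$, we have $\Gamma(u)\le1+u^{1/q}\le1+1/K$.

At a maximizer of $\Gamma$, put $\beta_x=\bar b/\Gamma$. The first-order conditions give
$$\sum_y|b_{x'y}|^q\beta_x(y)^{1-q}\le\Gamma^q\qquad\text{for }x'\in\{x,x^b\}.$$
For $t\ge0$, the quantity $t^q-1-q(t-1)$ is at least a positive constant times $(\sqrt t-1)^2$. It follows that $\mathsf H(|b_{x'}|,\beta_x)\lesssim\lambda^b_{x'}+1/K$ for both letters. This proves (17) and the first part of (18). The proof for $a$ is identical.

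### Step 3: Inserting a word at a random time

Put
$$h=\mathsf H(\alpha,\beta)+1/K,\qquad\eta=(hK)^{-1/2}\le1.$$
We find $|z|\lesssim1$ such that $\tilde c=c+z(a-b)$ satisfies
$$\|\tilde c\|_{1,n}\lesssim\eta\qquad\text{for }Q\in\mathcal Q\text{ and powers of two }n\le\max(1,1/h), \tag{19}$$
$$\sum_y|\tilde c_{xy}|f(y)\lesssim\eta\Bigl(\sqrt{h+E_\alpha f^2}+\sum_y|b_{xy}|f(y)\Bigr)\qquad\text{for all }x\text{ and }f:\mathcal Y\to[0,1]. \tag{20}$$

Let $L$ be the least power of two with $L\ge(\ln^2T)/h$. Use a probe with three parts:

- a prefix of $s$ copies of $x^a$, where $s$ is uniform on $\{0,\dots,K-1\}$;
- a middle segment of fixed length $n\le\max(1,1/h)$;
- a suffix of $L$ copies of $x^b$.

If $L\le K$, then $\mathsf H(\alpha,\beta)\ge h/2$. By the Bhattacharyya bound, the set $\mathcal A=\{\beta^L>\alpha^L\}\subseteq\mathcal Y^L$ has $\beta^L(\mathcal A)\ge1/2$ and $\alpha^L(\mathcal A)\le1/(4K)$. If $L>K$, omit the suffix and every condition involving $\mathcal A$ below.

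Fix $f$. Call the prefix output $y^s$ *good* if none of its windows of length $L$ lies in $\mathcal A$, and the sum of $f^2$ over its last $\min(s,2L)$ letters is at most $8LE_\alpha f^2$. Under $\alpha^s$, it is good with probability at least $1/2$.

Let $\xi$ be the product of three factors. The first is $\operatorname{sgn}a$ on good prefixes and zero elsewhere. The second is a function $\psi$ of the middle word with $|\psi|\le1$. The third is $1_{\mathcal A}\operatorname{sgn}b$ on the suffix.

For a fixed infinite output, any two values of $s$ with $\xi\ne0$ differ by less than $2L$. Hence $E\xi^2\le2L/K\lesssim\eta^2$. If $n=1$ and $|\psi|\le f$, goodness at the largest such $s$ gives
$$E\xi^2\le(1+8LE_\alpha f^2)/K\lesssim\eta^2(h+E_\alpha f^2).$$
Dividing $\xi$ by the square root of either bound produces a weight of size at most $\sqrt K\le B$. So (8) applies to the entry $(j,j+1)$.

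That entry factors as
$$\langle N,\xi\rangle(j,j+1)=v\,\langle N,\psi\rangle\,\phi,$$
where the row $v$ comes from the prefix and the column $\phi$ from the suffix. By Step 1, all their entries are at most $\Lambda$ in absolute value, and $v_j,\phi_{j+1}\ge1/8-o(1)$. Also $v_k=O(1/G)$ for $k<j$, and $\phi_l=O(1/G)$ for $l>j+1$. Put $z=\phi_j/\phi_{j+1}$, which does not depend on $f$, and $z'=v_{j+1}/v_j$. By (16),
$$v\,\langle N,\psi\rangle\,\phi=v_j\phi_{j+1}\,\langle c+za+z'b,\psi\rangle+O\bigl(\Lambda(n+1)/G\bigr).$$
The error is at most $\Lambda\eta$, and at most $\Lambda\eta\sqrt h$ when $n=1$.

An empty middle segment gives $|z+z'|\lesssim\eta$. Since $\tilde c=(c+za+z'b)-(z+z')b$, the choice $\psi=\operatorname{sgn}\tilde c$ proves (19). The choice $\psi=f\operatorname{sgn}\tilde c$ on the single letter $x$ proves (20).

### Step 4: A square-root bound for each letter

Put $\lambda_x=\lambda_x^a+\lambda_x^b+h$. We find $|z''|\lesssim\eta$ such that $c'=\tilde c+z''(a-b)$ satisfies
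$$\|c'_x\|_1\lesssim\eta\sqrt{\lambda_x}\qquad\text{for every }x. \tag{21}$$
For any such $z''$, bound (19) also holds for $c'$.

By (18), $\mathsf H(|a_x|,|b_x|)\le\Lambda_0\lambda_x$ for a fixed power $\Lambda_0\ge1$ of $\ln T$. Let $n_x$ be the largest element of $\mathcal D$ not exceeding $1/(\Lambda_0\lambda_x\ln T)$. For letters with $n_x=0$, (21) follows from (19) with $n=1$. We may thus assume that some $n_x$ is positive.

Let $Q$ be proportional to $(n_x)$, and let $n$ be the largest power of two not exceeding $\sum_xn_x$. Then $n\le1/h$ and $n_x/2\le nQ(x)\le n_x$. Write $\langle f\rangle=\sum_{x,y}Q(x)f_{xy}$.

Multiplying each one-letter matrix in (12) by a sign, we may assume $a\ge0$. The measures $Qa$ and $Q|b|$ have mass $1-o(1/n)$, and $\mathsf H(Qa,Q|b|)=o(1/n)$. Their $k$-fold products are therefore at $\ell_1$-distance $o(1)$, uniformly for $k\le n$.

Let $k\le n$ be the largest power of two with $(k-1)|\langle a-b\rangle|\le1/4$. By (12) and (19),
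$$\Bigl|\langle\tilde c\rangle\sum_{t=1}^k\langle a\rangle^{t-1}\langle b\rangle^{k-t}\Bigr|\lesssim\eta.$$
Each term of the sum is at least $1/2$. Hence $|\langle\tilde c\rangle|\lesssim\eta/k\lesssim\eta(|\langle a-b\rangle|+1/n)$. We can therefore choose $|z''|\lesssim\eta$ so that $|\langle c'\rangle|\lesssim\eta/n$.

Fix $x$ with $n_x>0$. Let $\varphi(x',y)$ be $1\{x'=x\}\operatorname{sgn}c'_{xy}$ minus the constant that makes $\langle a\varphi\rangle=0$. That constant is $O(Q(x))$. Put $\vartheta=1/(\sqrt{n_x}\ln T)$ and $\varrho=\sqrt{1-\vartheta^2\varphi^2}$. We test $c'$ against the unimodular function
$$\psi(w)=\prod_{t=1}^n\bigl(\varrho(w_t)+\mathrm i\,\vartheta\,\sigma_t\,\varphi(w_t)\bigr),\qquad\sigma_t=\prod_{s>t}\operatorname{sgn}b_{w_s}.$$
Insert (12), and sum over $w_1,w_2,\dots$ in that order. The $t$-th term of $\langle c',\psi\rangle$ is
$$\langle a\varrho\rangle^{t-1}\Bigl(\langle c'\varrho\rangle\,\langle b,\psi\rangle+\mathrm i\,\vartheta\,\langle c'\varphi\rangle\,\langle|b|,\psi\rangle\Bigr),$$
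where the pairings with $\psi$ are on words of length $n-t$. We have
$$\langle a\varrho\rangle=1-o(1/n),\qquad\langle|b|,\psi\rangle=\langle a,\psi\rangle+o(1)=\langle a\varrho\rangle^{n-t}+o(1)=1+o(1).$$
Using (19) for single letters, we also have
$$|\langle c'\varrho\rangle|\le|\langle c'\rangle|+\vartheta^2\langle|c'|\varphi^2\rangle\lesssim\eta/n.$$
Now (19) gives $n\vartheta|\langle c'\varphi\rangle|\lesssim\eta$. Since $\langle c'\varphi\rangle=Q(x)\|c'_x\|_1+O(\Lambda\eta/n)$, we obtain $\sqrt{n_x}\,\|c'_x\|_1\lesssim\eta$. This proves (21).

### Step 5: Summation along a code-tree

Fix a tree of depth at most $K$. For a node $w$, let $S(w)\in[0,1]$ be the sum of $|b(w')|$ over its continuations $w'$ to the leaves. Put $F=S^{1+\tau}$.

Consider an internal node $w$ with input letter $x$. Let $S_y$ and $F_y$ be the values at its children. Let $\bar F$, $m_2$ and $V$ be the mean, second moment and variance of $F_y$ under $\beta_x$. Define
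$$\Xi(w)=\lambda_x^bm_2+V+\lambda_x^a+h.$$
We prove two estimates:
$$\sum_y|c'_{xy}|F_y\lesssim K^{\tau/4}\,\eta\sqrt{\Xi(w)}, \tag{22}$$
$$\Xi(w)\le C_0\Bigl(\sum_y|a_{xy}|F_y^2-F(w)^2\Bigr)+\Lambda(\lambda_x^a+h), \tag{23}$$
where $C_0$ depends only on $\tau$. Both use the bounds
$$\mathsf H(\alpha,\beta_x)\lesssim h,\qquad H':=\mathsf H(|a_x|,\beta_x)\lesssim\lambda_x^a+h,$$
which follow from (17) and (18).

For (22), write $F_y\le\bar F+f(y)$ with $f(y)=|F_y-\bar F|$. The constant part is handled by (21). For the other part, (1), (17) and Hölder's inequality give
$$E_\alpha f^2\lesssim V+h,\qquad\sum_y|a_{xy}|f(y)\le\sqrt{2V+2H'},\qquad\sum_y|b_{xy}|f(y)\le2V^{1/p}\le2K^{\tau/4}\sqrt{V+h}.$$
Now apply (20) and $|z''|\lesssim\eta$.

For (23), put $t_y=|b_{xy}|/\beta_x(y)$ and take all norms with respect to $\beta_x$. Then
$$S(w)=E\,t_yS_y,\qquad\|t\|_1=1-\lambda_x^b,\qquad\|t\|_q\le1+\Lambda/K.$$
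Apply Hölder's inequality with exponents $q$ and $p$, and let $r=p/(1+\tau)\in(1,2)$. This gives
$$F(w)^2\le\|F_y\|_r^2+\Lambda/K\le m_2-\kappa_1V+\Lambda/K.$$
The last step interpolates the $L^r$ norm between $L^1$ and $L^2$ and uses the arithmetic–geometric mean inequality.

Apply Hölder's inequality again, now with exponent $2+2\tau$. Its conjugate lies in $(1,q)$, so interpolating the norm of $t$ gives
$$F(w)^2\le m_2-\kappa_2\lambda_x^bm_2+\Lambda/K.$$
Here $\kappa_1,\kappa_2>0$ depend only on $\tau$. Finally, (1) gives
$$\Bigl|\sum_y|a_{xy}|F_y^2-m_2\Bigr|\le2\sum_y\bigl||a_{xy}|-\beta_x(y)\bigr|f(y)+\lambda_x^a\le4\sqrt{H'V}+2H'+\lambda_x^a.$$
Average the two bounds on $F(w)^2$ and use $4\sqrt{H'V}\le\kappa_1V/4+16H'/\kappa_1$. This proves (23).

Multiply (23) by $|a(w)|$ and sum over the internal nodes. The bracket telescopes to at most $1$. The sum of $|a(w)|\lambda_x^a$ also telescopes to at most $1$, and $\sum|a(w)|\le K$. Hence $\sum|a(w)|\,\Xi(w)\lesssim hK$.

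Since $S\le K^\tau F+1/K$, equations (12), (21), (22) and Cauchy–Schwarz yield
$$\sum_{\text{branches}}|c'(w)|\le\sum_{\text{nodes}}|a(w)|\sum_y|c'_{xy}|S_y\lesssim1+K^{5\tau/4}\,\eta\sqrt{K\cdot hK}\lesssim T^\tau\sqrt K.$$
The last step uses $\eta=(hK)^{-1/2}$ and $K\le T^{2/3}$. Finally, $c=c'-(z+z'')(a-b)$ with $|z+z''|\lesssim1$, so Lemma 9 follows. ∎
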